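\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\BO}{\mathrm{BO}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\title{Exponential cost of reconstructing sparse signals beyond the Bayes-optimal algorithmic limit at finite precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the reconstruction of a sparse signal of dimension $N$ from $M=\alpha N$ Gaussian measurements, and ask whether nonconvex penalties, nonconvexity control or any other procedure can pass the algorithmic limit $\alpha_{\BO}$ of the Bayes-optimal method. We answer this question for all algorithms that use the measurement matrix through matrix--vector products with worst-case relative error $\eps$, with no restriction on memory or on other computation. Above $\alpha_{\BO}$, a bounded number of products gives any prescribed accuracy. Between the signal density $\rho$ and $\alpha_{\BO}$, the number of products needed is $\exp(\Theta(N\eps^2))$, for every $\eps$ between a constant multiple of $\sqrt{\log N/N}$ and a small constant. The lower bound holds at the exact error level of Bayes-optimal approximate message passing, for general priors and with measurement noise. In the noiseless case it extends to rotationally invariant matrices. The proof constructs a decoy matrix that agrees with the true one, to precision $\eps$, on all the vectors an algorithm will try, but from which no estimator can improve on message passing.
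\end{abstract}

\section{Introduction}

In compressed sensing, a signal $x^0\in\R^N$ with many vanishing components is to be recovered from $M<N$ linear measurements $y=Ax^0$ \cite{CT,Donoho}. If $A$ is Gaussian and the fraction of nonzero components is $\rho$, any ratio $\alpha=M/N$ above $\rho$ determines the signal. Minimization of the $\ell_1$ norm is efficient, but needs considerably more measurements \cite{DT}. A common way to narrow this difference is to solve
\begin{equation}
\min_x J(x)\quad\text{subject to}\quad y=Ax,
\label{eq:problem}
\end{equation}
where $J$ is a nonconvex penalty, such as the smoothly clipped absolute deviation (SCAD) \cite{SCAD} or the minimax concave penalty (MCP) \cite{MCP}.

Sakata and Obuchi \cite{SO} studied \eqref{eq:problem} by the replica method. They found that, for strongly nonconvex SCAD and MCP, perfect reconstruction remains locally stable down to a ratio close to $\rho$. This is below the algorithmic limit $\alpha_{\BO}$ of the Bayes-optimal method \cite{Krzakala}. Approximate message passing (AMP) \cite{DMM} does not reach that solution, because its basin of attraction shrinks. They therefore introduced nonconvexity control, in which the penalty is changed during the iteration. The resulting limit comes close to $\alpha_{\BO}$ without passing it, and better penalties and other matrix ensembles were left as open directions. Replica symmetry breaking improves the protocol, but again stops short of $\alpha_{\BO}$ \cite{GSO}. Related approaches use the $\ell_0$ and log-sum penalties \cite{Barbier,Morita}. The question behind these works is whether some penalty or protocol, possibly run for a very long time, can pass $\alpha_{\BO}$.

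The available negative results concern short or restricted computations. Bayes-optimal AMP is optimal among first-order methods with a bounded number of iterations \cite{CMW,MW}, and it bounds the performance of convex penalties \cite{CM,TYR}. In spiked matrix models it is optimal among low-degree polynomials \cite{MWein,FJSW}. Lower bounds on the number of exact matrix--vector products, such as \cite{SAR}, cannot exceed $N$, since $N$ products reveal the matrix. Exponential bounds are known for statistical queries, whose answers carry a small adversarial error \cite{Kearns,FGRVX}, and such errors also govern the power of gradient methods \cite{Abbe}. These bounds usually locate a threshold only up to constant or logarithmic factors, whereas the limits compared in \cite{SO} differ by a few percent. Some restriction on the algorithm cannot be avoided, because lattice methods recover discrete signals from very few measurements of very high precision \cite{GZ}.

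In this study we restrict only the precision. An algorithm knows $y$ and may request products with $A$ and $A^\top$, each returned with relative error at most $\eps$. We prove that the number of products needed for reconstruction jumps from a constant to $\exp(\Theta(N\eps^2))$ exactly at $\alpha_{\BO}$. In particular, an error of order $N^{-1/2+\delta}$, for any $\delta>0$, already defeats every algorithm that uses polynomially many products. To our knowledge, no superpolynomial query lower bound was previously known at the exact AMP threshold.

The main step is the construction of a decoy matrix $W$. We let a helper who knows the signal reveal $O(\eps^{-2})$ exact products, until no direction correlated with the hidden part of the instance can be guessed. We then resample the unexplored part of $A$ by an update of rank one. The revealed products are too few to pass the barrier of state evolution, and the update is invisible in every direction that can be guessed. Several ingredients come from earlier work. Gaussian conditioning is from \cite{Bolthausen,BM}, the view of adaptive products as a Gaussian channel is from \cite{CMW,MW}, and a $\chi^2$ comparison for such products is used in \cite{SAR}. The stopping rule is an energy increment argument as in \cite{FK}, combined with description-length counting as in \cite{Dwork}. Answering from a reference instance is the standard device for statistical queries.

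The paper proceeds as follows. Sec.~\ref{sec:def} defines the model and states the results. Sec.~\ref{sec:gauss} analyzes exact products, and Sec.~\ref{sec:decoy} constructs the decoy. Sec.~\ref{sec:limit} derives the reconstruction limit and its consequences for nonconvexity control. Sec.~\ref{sec:summary} gives a summary and discusses the scope of the results.

\section{Definition of reconstruction at finite precision}
\label{sec:def}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The measurements are
\[
y=Ax^0+e,\qquad A_{\mu i}\sim\mathcal N(0,1/M),\qquad e\sim\mathcal N(0,\omega^2I_M),
\]
where $x^0$, $e$ and the entries of $A$ are independent, $\omega\ge0$, and $M/N\to\alpha\in(0,\infty)$. Up to a rescaling of $A$, the setting of \cite{SO} is $\omega=0$. We use freely that the singular values of $A$ are bounded with probability $1-o(1)$, and bounded away from zero if $\alpha<1$.

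\subsection{Algorithmic limit of the Bayes-optimal method}

Let the components of $x^0$ be independent copies of a variable $X$ with finite, positive variance. With $Z\sim\mathcal N(0,1)$ independent of $X$, put
\[
\mmse(\tau)=\E\big(X-\E[X\mid X+\sqrt\tau Z]\big)^2,\qquad \Psi(\tau)=\omega^2+\frac{\mmse(\tau)}{\alpha}.
\]
These functions are continuous and nondecreasing, and $\tau\mapsto\Psi(\tau)$ is the state evolution of Bayes-optimal AMP. Define
\[
\tau_+=\max\{\tau\ge0:\Psi(\tau)\ge\tau\},\qquad \tau_-=\sup\{\tau\ge0:\Psi(\tau)>\tau\},\qquad D_\pm=\mmse(\tau_\pm),
\]
with $\sup\emptyset=0$. The mean squared error reached by Bayes-optimal AMP is $D_+$. For $\alpha'>\alpha$ we have $\tau_+(\alpha')\le\tau_-(\alpha)\le\tau_+(\alpha)$, so $D_-=D_+$ for all but countably many $\alpha$.

For $\omega=0$, the algorithmic limit is
\[
\alpha_{\BO}=\sup_{\tau>0}\frac{\mmse(\tau)}{\tau}\le1 .
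\]
We have $D_+=0$ if $\alpha>\alpha_{\BO}$, and $D_->0$ if $\alpha<\alpha_{\BO}$. For the Bernoulli--Gaussian signal of density $\rho\in(0,1)$ used in \cite{SO}, $\alpha_{\BO}$ is the spinodal line of \cite{Krzakala}, which lies above $\rho$.

\subsection{Algorithms and main results}

An \emph{$\eps$-oracle} answers a query $u\in\R^N$ with a vector within distance $\eps|u|$ of $Au$, and a query $l\in\R^M$ with a vector within distance $\eps|l|$ of $A^\top l$. The errors are otherwise arbitrary and may depend on the instance. An \emph{algorithm} receives $y$ exactly, knows all the distributions, may use private randomness, makes adaptive queries and outputs an estimate $\hat x$. Its memory and its computation between queries are unlimited. Let $T_N(D,\eps)$ be the least number of queries with which some algorithm achieves $|\hat x-x^0|^2\le DN$ with probability at least $1/2$ against every $\eps$-oracle.

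\begin{theorem}\label{thm:main}
Let the components of $x^0$ be independent copies of $X$.
\begin{enumerate}
\item[(a)] If $D>D_+$, there are constants $T_0$ and $\eps_0>0$ such that $T_N(D,\eps)\le T_0$ for $\eps\le\eps_0$ and all large $N$.
\item[(b)] If $0<D<D_-$, there is $c>0$ with the following property. Let $\eps=\eps_N\in(0,1]$ satisfy $e^{cN\eps^2}\ge N$. Then there is an $\eps$-oracle against which every algorithm with at most $e^{cN\eps^2}$ queries has $|\hat x-x^0|^2>DN$ with probability $1-o(1)$, uniformly over the algorithms.
\item[(c)] If $\omega=0$, $\rho=\PP(X\ne0)<\alpha$ and $D>0$, there are constants $C$ and $\eps_0>0$ such that $T_N(D,\eps)\le 5Ne^{CN\eps^2}$ for $0<\eps\le\eps_0$ and all large $N$.
\end{enumerate}
\end{theorem}

Thus, for $\omega=0$, $\rho<\alpha<\alpha_{\BO}$ and $0<D<D_-$,
\begin{equation}
\log T_N(D,\eps)=\Theta(N\eps^2)\qquad\text{for}\quad C\sqrt{\log N/N}\le\eps\le\eps_0 .
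\label{eq:rate}
\end{equation}
By (c), $O(N)$ queries suffice when $\eps=O(N^{-1/2})$. The range of precision in \eqref{eq:rate} is therefore optimal up to the factor $\sqrt{\log N}$.

Part (b) follows from a statement that involves neither oracles nor independent components. It turns a lower bound for denoising into one for compressed sensing.

\begin{theorem}\label{thm:decoy}
Let $x^0$ have any law with the following two properties.
\begin{enumerate}
\item[(S1)] For constants $0<m_1<m_2$, we have $m_1N\le|x^0|^2\le m_2N$ with probability $1-o(1)$.
\item[(S2)] There are $\tau,D,c_0>0$ with $\tau<\omega^2+D/\alpha$ such that, for large $N$, every estimator $\hat x$ based on $x^0+\sqrt\tau g$, with independent $g\sim\mathcal N(0,I_N)$, satisfies $\PP(|\hat x-x^0|^2\le DN)\le e^{-c_0N}$.
\end{enumerate}
Then there is $c>0$ with the following property. Let $\eps=\eps_N\in(0,1]$ satisfy $T:=e^{cN\eps^2}\ge N$. On an extension of the probability space there is a random $M\times N$ matrix $W$ such that, for every measurable rule that computes vectors $\hat x_k,u_k\in\R^N$ and $l_k\in\R^M$, $k\le T$, from $(W,y)$ and independent randomness,
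\begin{gather}
|\hat x_k-x^0|^2>DN,\label{eq:uninf}\\
|(A-W)u_k|\le\eps|u_k|,\qquad |(A-W)^\top l_k|\le\eps|l_k|\label{eq:invis}
\end{gather}
hold simultaneously for all $k\le T$ with probability $1-o(1)$, uniformly over the rules.
\end{theorem}

\section{Gaussian analysis of exact products}
\label{sec:gauss}

In Secs.~\ref{sec:gauss} and \ref{sec:decoy} we prove Theorem~\ref{thm:decoy}. We write $x$ for $x^0$, and call $x$ \emph{regular} if it satisfies the bounds in (S1). We fix
\[
\tau<\tau_1<\tau_2<\omega^2+D/\alpha .
\]
The letter $C$ denotes constants that do not depend on $N$, $\eps$ or $c$, and $N$ is taken large. It suffices to prove \eqref{eq:invis} with $C\eps$ in place of $\eps$, since we can then replace $\eps$ by $\eps/C$ and $c$ by $c/C^2$.

\subsection{Reduction to noisy measurements}

Let $G_0$ be an independent copy of $A$, and put $\theta=(1-N^{-2})^{1/2}$. The matrices
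\[
A^\flat=\theta A+N^{-1}G_0,\qquad G_1=N^{-1}A-\theta G_0
\]
are independent, each has the law of $A$, and $A=\theta A^\flat+N^{-1}G_1$. Hence
\[
y/\theta=A^\flat x+(N^{-1}G_1x+e)/\theta .
\]
Moreover, $\|A-A^\flat\|\le C/N\le C\eps$ with probability $1-o(1)$. We may therefore replace $(A,y)$ by $(A^\flat,y/\theta)$, and we drop the superscript. In the new model, given $x$, the noise $e$ is independent of $A$ and has law $\mathcal N(0,wI_M)$, with $w=(\omega^2+|x|^2/(MN^2))/\theta^2$. In particular,
\begin{equation}
w\ge\omega^2,\qquad\text{and}\qquad C^{-1}N^{-2}\le w\le C\quad\text{for regular }x.
\label{eq:w}
\end{equation}

\subsection{Conditional law of the unexplored block}

Suppose that we observe $y$ and then a sequence of exact products. These are \emph{right products} $Au$ with orthonormal vectors $u$, and \emph{left products} $A^\top l$ with orthonormal vectors $l$. Each vector, and the decision to stop, may depend on $x$ and on the earlier observations. At a given stage, let $\Pi$ and $\Lambda$ be the orthogonal projections onto the spans of the vectors $u$ and $l$ used so far. Define
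\begin{equation}
B=\Lambda^\perp A\Pi^\perp,\qquad v=\Pi^\perp x,\qquad r=\Lambda^\perp(y-A\Pi x),\qquad s=w+\frac{|v|^2}{M}.
\label{eq:state}
\end{equation}
The observations determine $A-B$. Together with $x$, they also determine $v$, $r$ and $s$. The new information in the next product is $Bu$ or $B^\top l$. A superscript $+$ denotes a value after that product.

\begin{lemma}\label{lem:cond}
Condition on $x$ and on the observations so far.
\begin{enumerate}
\item[(i)] For a right product, put $q=\ip{u}{x}$. Then $s^+=s-q^2/M$ and
\[
Bu\sim\mathcal N\Big(\frac{q}{Ms}\,r,\ \frac{s^+}{Ms}\Lambda^\perp\Big),\qquad
\frac{r^+}{s^+}\sim\mathcal N\Big(\frac rs,\ \Big(\frac1{s^+}-\frac1s\Big)\Lambda^\perp\Big).
\]
\item[(ii)] For a left product, put $\beta=\ip{l}{r}/(Ms)$. Then $s^+=s$, $r^+=r-\ip{l}{r}l$, and
\[
B^\top l\sim\mathcal N\Big(\beta v,\ \frac1M\Big(\Pi^\perp-\frac{vv^\top}{Ms}\Big)\Big).
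\]
\item[(iii)] Draw $S\sim\mathcal N(0,s\Lambda^\perp)$ independently, and put
\[
B'=B+\frac{(S-r)v^\top}{Ms},\qquad e'=S-B'v .
\]
Then $B'$ and $e'$ are independent, $e'\sim\mathcal N(0,w\Lambda^\perp)$, and $B'$ has the law of $\Lambda^\perp G\Pi^\perp$, where $G$ is a fresh matrix with independent $\mathcal N(0,1/M)$ entries.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $x$, the pair $(A,e)$ is Gaussian, and each observation is a linear function of it chosen from the past. By successive conditioning, its conditional law is the same as if the vectors had been fixed in advance.

For fixed $\Pi$ and $\Lambda$, the observations are equivalent to $(A\Pi,\Lambda A,\Lambda e)$ together with $r=Bv+\Lambda^\perp e$. The first group is independent of $(B,\Lambda^\perp e)$. Take an orthonormal basis of the range of $\Lambda^\perp$. In this basis each component of $r$ has variance $s$, and its covariance with the corresponding row of $B$ is $v/M$. Hence $B-rv^\top/(Ms)$ is independent of $r$, and has independent centered rows with covariance $M^{-1}(\Pi^\perp-vv^\top/(Ms))$.

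This gives (ii) and the law of $Bu$. The second law in (i) follows from $r^+=r-qBu$. Finally, $S$ has the unconditioned law of $r$. So $(B',S)$ has the unconditioned law of $(B,Bv+\Lambda^\perp e)$, which is (iii).
\end{proof}

\subsection{Bound on the accumulated signal-to-noise ratio}

By (ii), a left product is close to an observation of $x$ in Gaussian noise, with signal-to-noise ratio $M\beta^2$. Let
\[
\gamma=\sum_{\text{left products so far}}M\beta^2,\qquad z=r/s .
\]
The next lemma takes the place of state evolution.

\begin{lemma}\label{lem:budget}
Given a regular $x$, with probability $1-O(1/N)$ we have
\begin{equation}
\gamma+\frac{|z|^2}{M}\le\frac1{\tau_1}
\label{eq:budget}
\end{equation}
at every stage at which $s\ge\tau_2$.
\end{lemma}

\begin{proof}
Put $Y=\gamma+|z|^2/M-1/s$. Stop as soon as $Y>1/\tau_1-1/\tau_2$, or just before a product that would make $s<\tau_2$. Since $s$ is nonincreasing, it suffices to bound the probability of the first alternative.

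Initially $r=y\sim\mathcal N(0,sI_M)$, so $Y$ has mean zero and variance $O(1/N)$. A left product moves $\ip{l}{z}^2/M=M\beta^2$ from $|z|^2/M$ to $\gamma$, and leaves $Y$ unchanged. For a right product, put $\Delta=1/s^+-1/s$. By Lemma~\ref{lem:cond}(i),
\[
Y^+-Y=\frac{2\sqrt\Delta\,\ip{z}{g}}{M}+\Delta\Big(\frac{|g|^2}{M}-1\Big),\qquad g\sim\mathcal N(0,\Lambda^\perp).
\]
Before the stopping time we have $|z|^2\le M/\tau_1$ and $\Delta\le1/\tau_2$. The increment therefore has nonpositive conditional mean and conditional variance at most $C\Delta/M$. The numbers $\Delta$ sum to at most $1/\tau_2$. The martingale part of the stopped process thus has variance $O(1/N)$, and Doob's maximal inequality completes the proof.
\end{proof}

\section{Construction of the decoy matrix}
\label{sec:decoy}

\subsection{Exploration}
\label{sec:explore}

Fix finite $(1/N)$-nets of the unit spheres of $\R^N$ and $\R^M$, and call their elements right and left \emph{tests}. A right test $t$ \emph{fires} if $|\ip{t}{v}|\ge\eps\sqrt N$. A left test $t$ fires if $|\ip{t}{r}|\ge\eps\sqrt N$. Put $n=\lceil T^3\rceil$. A hat over a scalar denotes rounding upward to a multiple of $N^{-8}$.

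The exploration is carried out with knowledge of $x$, and produces a \emph{record}. If $x$ is not regular, it aborts at once. Otherwise it records $\hat s$, for the initial value of $s$, and then $y$. It then repeats the following round.

\begin{enumerate}
\item From the record alone, select tests $t_1,\dots,t_n$. The test $t_i$ maximizes the conditional probability, given the record, that it fires while $t_1,\dots,t_{i-1}$ do not. Ties are broken in a fixed order.
\item Record ``abort'' and end if $s<\tau_2$, if \eqref{eq:budget} fails, or if $|Au|>N$ for an earlier right product.
\item Otherwise, if none of the $n$ tests fires, record ``stop'' and end.
\item Otherwise, record the index and the type of the first test $t$ that fires.
\begin{itemize}
\item For a right test, take $u=\Pi^\perp t/|\Pi^\perp t|$. Record $\hat q,\hat p,\hat\kappa$, where $q=\ip{u}{x}$, $p=q/(Ms)$ and $\kappa=s^+/s$. Then record $Bu$.
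\item For a left test, take $l=\Lambda^\perp t/|\Lambda^\perp t|$. Record $\hat\beta$ and then $B^\top l$.
\end{itemize}
\end{enumerate}

The maxima in step 1 are nonincreasing in $i$ and are probabilities of disjoint events. The last one is therefore at most $1/n$. Consequently, in each round and for every test $t$,
\begin{equation}
\PP(\text{the round ends with ``stop'' and $t$ fires}\mid\text{record before the round})\le\frac1n .
\label{eq:saturated}
\end{equation}

The exploration is short. Each right product has $q^2\ge\eps^2N$, and the numbers $q^2$ sum to at most $|x|^2\le m_2N$. Each left product increases $\gamma$ by at least $\eps^2N/(Ms^2)\ge\eps^2/C$, and leaves $\gamma\le1/\tau_1$ because of step 2. The number of products is thus at most
\begin{equation}
K=\lceil C_1/\eps^2\rceil ,
\label{eq:K}
\end{equation}
with $C_1$ independent of $c$. Since $T\ge N$, we have $K=O(N/\log N)$. We now fix
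\begin{equation}
c=\min\Big\{\frac14,\ \frac{c_0}{72(C_1+3)}\Big\}.
\label{eq:c}
\end{equation}

\subsection{Information contained in the record}

\begin{lemma}\label{lem:info}
Every estimator $\hat x$ computed from the final record and independent randomness satisfies
\[
\PP\big(x\text{ is regular and }|\hat x-x|^2\le DN\big)\le e^{-c_0N/4}.
\]
\end{lemma}

\begin{proof}
For regular $x$, the record consists of at most $K+2$ discrete \emph{symbols} and at most $K+1$ vectors. A symbol is ``stop'', ``abort'', the number $\hat s$, or an index and a type with at most three rounded numbers. All the rounded numbers lie in $[-N,N]$. The symbols therefore belong to a fixed alphabet of size at most $nN^{30}$.

\emph{A comparison process.} We define a second law $\QQ$ for $x$ and the record. The signal has the same law as before. The $K+2$ symbols are drawn in advance, uniformly from the alphabet and independently of $x$. The tests, the projections and the products $Au$ are computed from the record by the same functions as under $\PP$. The vectors are generated as follows.
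\begin{itemize}
\item The measurement vector has law $\mathcal N(0,\hat sI_M)$.
\item The answer to a right product has law $\mathcal N(\hat p\,\tilde r,\hat\kappa\Lambda^\perp/M)$, where $\tilde r=\Lambda^\perp(y-\sum_i\hat q_iAu_i)$ and the sum runs over the earlier right products.
\item The answer to a left product is $\Pi^\perp(\hat\beta x+g/\sqrt M)$, with a fresh $g\sim\mathcal N(0,I_N)$.
\end{itemize}
The process ends at ``stop'' or ``abort'', or when the symbols are exhausted. It also ends at a symbol that does not specify a well-defined step, or that would make $\sum M\hat\beta^2$ exceed $1/\tau$. These last two cases do not occur along records produced under $\PP$, for which $\sum M\hat\beta^2\le1/\tau_1+o(1)<1/\tau$.

Under $\QQ$, condition on the symbols. The record then depends on $x$ only through independent observations $\sqrt M\hat\beta x+g$, with fixed coefficients whose squares sum to at most $1/\tau$. A weighted sum of these observations is a sufficient statistic. The record can therefore be simulated from $x+\sqrt\tau g$ and independent randomness. By (S2), the event $\mathcal E=\{|\hat x-x|^2\le DN\}$ satisfies
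\begin{equation}
\QQ(\mathcal E)\le e^{-c_0N}.
\label{eq:Q}
\end{equation}

\emph{Change of measure.} Fix a regular $x$. Let $f$ and $f'$ be the densities of $\mathcal N(\mu,\Sigma)$ and $\mathcal N(\mu',\sigma^2I)$ on the same space, and suppose that $\Sigma$ has eigenvalues $k_i\sigma^2$ with $0<k_i\le1$. In one dimension,
\[
\int \frac{f^2}{f'}=\big(k(2-k)\big)^{-1/2}\exp\Big(\frac{(\mu-\mu')^2}{\sigma^2(2-k)}\Big).
\]
Hence, in any dimension,
\begin{equation}
\int\frac{f^2}{f'}\le\Big(\prod_ik_i^{-1/2}\Big)\exp\Big(\frac{|\mu-\mu'|^2}{\sigma^2}\Big).
\label{eq:chi}
\end{equation}
We apply this to the laws of the next recorded vector under $\PP$ and $\QQ$, along a history that is possible under $\PP$. The laws under $\PP$ are given by Lemma~\ref{lem:cond}. Whenever a product is made, step 2 ensures that $\tau_2\le s\le C$ and $|r|\le C\sqrt N$.
\begin{itemize}
\item For $y$, the means agree and $1-CN^{-8}\le k_i\le1$.
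\item For a right product, $|\tilde r-r|\le KN\cdot N^{-8}\le N^{-6}$, so $|\mu-\mu'|\le CN^{-6}$. By \eqref{eq:w}, $\kappa\ge w/s\ge C^{-1}N^{-2}$. Hence $\sigma^2\ge C^{-1}N^{-3}$ and $1-CN^{-6}\le k_i\le1$.
\item For a left product, $|\mu-\mu'|\le N^{-8}|v|\le CN^{-7}$ and $\sigma^2=1/M$. All $k_i$ equal one, except in the direction of $v$, where the value is $w/s\ge C^{-1}N^{-2}$.
\end{itemize}
In each case \eqref{eq:chi} is at most $N^2$.

Under $\PP$, each symbol is determined by $x$ and the past, so the corresponding sum is at most $nN^{30}$. Integrating the steps from the last to the first, and using $n\le T^4$, $N\le T$, \eqref{eq:K} and \eqref{eq:c}, we obtain
\[
\E_{\QQ}\Big[\Big(\frac{d\PP(\cdot\mid x)}{d\QQ(\cdot\mid x)}\Big)^2\ \Big|\ x\Big]\le(nN^{32})^{K+2}\le T^{36(K+2)}\le e^{c_0N/2}.
\]
The Cauchy--Schwarz inequality gives $\PP(\mathcal E\mid x)\le e^{c_0N/4}\,\QQ(\mathcal E\mid x)^{1/2}$. We average over regular $x$, and apply Jensen's inequality and \eqref{eq:Q}.
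\end{proof}

\begin{lemma}\label{lem:stop}
The exploration ends with ``stop'' with probability $1-o(1)$.
\end{lemma}

\begin{proof}
With probability $1-o(1)$, the signal is regular and $\|A\|\le N$. By Lemma~\ref{lem:budget}, an abort caused by \eqref{eq:budget} while $s\ge\tau_2$ has probability $O(1/N)$. It remains to consider an abort with $s<\tau_2$. In that case the estimator $\hat x=\sum_i\hat q_iu_i$, which is a function of the record, satisfies
\[
|\hat x-x|^2\le|v|^2+KN^{-16}\le M(\tau_2-\omega^2)+1\le DN .
\]
By Lemma~\ref{lem:info}, this has probability at most $e^{-c_0N/4}$.
\end{proof}

\subsection{Resampling and proof of Theorem~\ref{thm:decoy}}

If the exploration aborts, put $W=0$. If it stops, apply Lemma~\ref{lem:cond}(iii) to the final stage and put
\begin{equation}
W=A-B+B',\qquad\text{so that}\qquad A-W=\frac{(r-S)v^\top}{Ms},\quad S=B'v+e'.
\label{eq:W}
\end{equation}
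The matrix $A-B$ is a function of the record. By Lemma~\ref{lem:cond}(iii), we may take $B'=\Lambda^\perp G\Pi^\perp$ with $G$ independent of $x$ and the record. Hence $(W,y)$ is a function of the record and independent randomness. Lemma~\ref{lem:info} and a union bound show that \eqref{eq:uninf} fails with probability at most $Te^{-c_0N/4}+o(1)=o(1)$.

To prove \eqref{eq:invis}, we may assume that $u_k$ and $l_k$ are unit vectors. Consider one round of the exploration. From the record before that round, the matrix $G$ and the randomness of the rule, form the vectors
\[
u_k,\qquad l_k,\qquad B'^\top l_k\qquad(k\le T)
\]
that would result if the round ended with ``stop''. Normalize those that are nonzero, and replace each by a nearest test. This gives at most $3T$ tests, which are conditionally independent of $x$ given the record. By \eqref{eq:saturated}, the probability that the round ends with ``stop'' and one of them fires is at most $3T/n$. There are at most $K+1$ rounds, so the total probability is at most $3T(K+1)/n=o(1)$.

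Outside this event, and when the exploration stops, we have $|v|,|r|\le C\sqrt N$ and, for all $k$,
\[
|\ip{u_k}{v}|\le2\eps\sqrt N,\qquad|\ip{l_k}{r}|\le2\eps\sqrt N,\qquad|\ip{B'^\top l_k}{v}|\le2\eps\sqrt N\,\|B'\| .
\]
With probability $1-o(1)$ we also have $\|B'\|\le C$ and $|S|\le C\sqrt N$. Given $x$ and the record, the vector $e'$ is independent of the $l_k$. Since $c\le1/4$,
\[
\PP\Big(\max_{k\le T}|\ip{l_k}{e'}|>\eps\sqrt{wN}\Big)\le2Te^{-N\eps^2/2}\le\frac2T .
\]
Finally, $s\ge\tau_2$ at the stop. Equation \eqref{eq:W} now gives
\begin{align*}
|(A-W)u_k|&=\frac{|r-S|\,|\ip{u_k}{v}|}{Ms}\le C\eps,\\
|(A-W)^\top l_k|&=\frac{|v|}{Ms}\,\big|\ip{l_k}{r}-\ip{B'^\top l_k}{v}-\ip{l_k}{e'}\big|\le C\eps .
\end{align*}
Together with Lemma~\ref{lem:stop}, this proves Theorem~\ref{thm:decoy}.\qed

\section{Reconstruction limit and nonconvexity control}
\label{sec:limit}

We return to the original matrix $A$ and to signals with independent components.

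\subsection{Lower bound}
\label{sec:lower}

We prove Theorem~\ref{thm:main}(b). Property (S1) follows from the law of large numbers. For (S2), we first show that the exponential bound holds for any $\tau>0$ and $D'<\mmse(\tau)$. Let $R=X+\sqrt\tau Z$ and
\[
\varphi_\vartheta(R)=\sup_{b\in\R}\E\big[e^{-\vartheta(X-b)^2}\mid R\big],\qquad\vartheta>0 .
\]
The components of the signal are independent given the observation. Markov's inequality therefore gives, for every estimator,
\begin{equation}
\PP(|\hat x-x^0|^2\le D'N)\le\big(e^{\vartheta D'}\,\E\varphi_\vartheta(R)\big)^N .
\label{eq:chernoff}
\end{equation}

As $\vartheta\downarrow0$, the functions $F_\vartheta(b)=\E[(1-e^{-\vartheta(X-b)^2})/\vartheta\mid R]$ increase to $\E[(X-b)^2\mid R]$. They are continuous and tend to $1/\vartheta$ as $|b|\to\infty$, so their near-minimizers remain bounded. It follows that $(1-\varphi_\vartheta)/\vartheta=\inf_bF_\vartheta(b)$ increases to $\mathrm{Var}(X\mid R)$. By monotone convergence, $(1-\E\varphi_\vartheta)/\vartheta\to\mmse(\tau)>D'$. Hence \eqref{eq:chernoff} is exponentially small for a suitable $\vartheta$.

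Now let $D<D_-$. By the definition of $\tau_-$ and continuity, there is $\tau>0$ with $\Psi(\tau)>\tau$ and $\mmse(\tau)>D$. Choose $D'$ with
\[
\max\{D,\alpha(\tau-\omega^2)\}<D'<\mmse(\tau).
\]
Then (S2) holds with $D'$, and Theorem~\ref{thm:decoy} provides a matrix $W$.

Consider the oracle that answers with $Wu$ or $W^\top l$ whenever this is within the tolerance, and with the exact product otherwise. It is an $\eps$-oracle. Running a given algorithm with all answers taken from $W$ defines a rule as in Theorem~\ref{thm:decoy}. By \eqref{eq:invis}, this run coincides with the run against the oracle with probability $1-o(1)$. By \eqref{eq:uninf}, its output has error larger than $D$.\qed

\subsection{Approximate message passing}

We prove Theorem~\ref{thm:main}(a). Start from $x^{(0)}=0$ and $z^{(0)}=y$, and iterate
\begin{gather*}
h^{(t)}=x^{(t)}+A^\top z^{(t)},\qquad x^{(t+1)}=\eta_t(h^{(t)}),\\
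z^{(t+1)}=y-Ax^{(t+1)}+\frac{z^{(t)}}{M}\sum_{i=1}^N\eta_t'(h^{(t)}_i),
\end{gather*}
with scalar functions $\eta_t$ applied componentwise. For Lipschitz $\eta_t$ and fixed $t$, the theorem of Bayati and Montanari \cite{BM} gives
\[
\frac1N|x^{(t+1)}-x^0|^2\to d_t:=\E\big(\eta_t(X+\sqrt{\nu_t}Z)-X\big)^2,
\]
where $\nu_0=\omega^2+\E X^2/\alpha$ and $\nu_{t+1}=\omega^2+d_t/\alpha$.

The iterates of $\Psi$ from $\nu_0$ decrease to $\tau_+$. Choose each $\eta_t$ smooth, compactly supported and close enough in $L^2$ to the posterior mean at noise variance $\nu_t$. Then $d_t<D$ for some fixed $t$. On the event that $\|A\|\le C$ and $|y|\le C\sqrt N$, induction shows that any $\eps$-oracle changes $x^{(t+1)}$ by at most $C_t\eps\sqrt N$. This proves the claim for small $\eps$.\qed

\subsection{Matching upper bound below the algorithmic limit}

We prove Theorem~\ref{thm:main}(c). Let $\zeta>0$ be a small constant, let $\eps\le\zeta$, and put $k=\min\{N,\lfloor\zeta^2/\eps^2\rfloor\}$. Split the coordinates into $k$ blocks of size at most $\lceil N/k\rceil$. Query a $(1/2)$-net of the unit sphere of each block. This takes at most
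\[
k\,5^{\lceil N/k\rceil}\le5N\exp(4N\eps^2/\zeta^2)
\]
queries. Choose a matrix $\tilde A$ that is consistent with all the answers to within the tolerance. On each block, $\tilde A-A$ has norm at most $4\eps$. Hence $\|\tilde A-A\|\le4\eps\sqrt k\le4\zeta$.

Fix $\rho<\rho'<\alpha$. Let $\mathcal S$ be the set of vectors with at most $\rho'N$ nonzero components and squared norm at most $2N\E X^2$. It contains $x^0$ with probability $1-o(1)$. Output a minimizer $\hat x$ of $|y-\tilde Ax|$ over $\mathcal S$. Comparison with $x^0$ gives $|A(\hat x-x^0)|\le C\zeta\sqrt N$.

The set $\mathcal S$ has a $\zeta\sqrt N$-net of size at most $2^N(C/\zeta)^{\rho'N}$. Suppose that $|\hat x-x^0|^2>DN$ and $\|A\|\le C$. For small $\zeta$, some point $x'$ of the net then satisfies
\[
|x'-x^0|^2\ge DN/4,\qquad|A(x'-x^0)|\le C\zeta\sqrt N .
\]
For fixed $x'$ and $x^0$ satisfying the first inequality, the second has probability at most $(C\zeta/\sqrt D)^M$, by the Gaussian small-ball bound. Since $\alpha>\rho'$, the union bound over the net tends to zero when $\zeta$ is small enough.\qed

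\subsection{Consequences for nonconvexity control}

The protocol of \cite{SO} and its extension in \cite{GSO} use $A$ through matrix--vector products, once the squared entries in the variance updates are replaced by their mean. Theorem~\ref{thm:main}(b) therefore applies to them for every penalty, schedule and waiting time. It applies equally to damping, restarts, reweighting, proximal gradient descent and discretized Langevin dynamics. Conversely, the posterior mean is the proximal map of a possibly nonconvex penalty \cite{Gribonval}, so that Bayes-optimal AMP is itself a form of nonconvexity control. At finite precision, the best limit over all penalties and protocols is thus $\alpha_{\BO}$.

The decoy also covers protocols that solve each intermediate problem by an unspecified method. Call $x$ an \emph{$\eps$-stationary point} of \eqref{eq:problem} if, for some $l\in\R^M$,
\[
|y-Ax|\le\eps|x|,\qquad\mathrm{dist}\big(A^\top l,\partial J(x)\big)\le\eps|l|,
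\]
where $\partial J$ is the Clarke subdifferential. We consider locally Lipschitz penalties that attain their minimum on every affine subspace. These include SCAD and MCP, and they need not be separable.

\begin{corollary}\label{cor:path}
Let $\omega=0$, $\alpha<\alpha_{\BO}$ and $0<D<D_-$, and take $c$ and $\eps$ as in Theorem~\ref{thm:main}(b). Consider a protocol that chooses at most $e^{cN\eps^2}$ penalties in succession, each from $y$ and the previous solutions. With probability $1-o(1)$, it has a run in which every solution is an $\eps$-stationary point for the current penalty and has mean squared error larger than $D$.
\end{corollary}

\begin{proof}
When the exploration stops, $W$ has full row rank almost surely. To see this, use the notation of Sec.~\ref{sec:decoy}. The matrix $\Lambda W=\Lambda A^\flat$ maps onto the range of $\Lambda$. The intersection of its kernel with the range of $\Pi^\perp$ has dimension at least $N-K\ge M$, because $\alpha<1$. On this intersection $\Lambda^\perp W=\Lambda^\perp G$, which maps onto the range of $\Lambda^\perp$.

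For each penalty, return a minimizer $x$ of $J$ on $\{x:Wx=y\}$. The multiplier rule gives $l$ with $W^\top l\in\partial J(x)$. All these vectors are computed from $(W,y)$, so the claim follows from \eqref{eq:uninf} and \eqref{eq:invis}.
\end{proof}

\subsection{Comment on rotationally invariant matrices}

Rotationally invariant matrices were proposed in \cite{SO} as the next ensemble on which to examine nonconvexity control. They do not lower the limit.

\begin{corollary}\label{cor:rot}
Let $\omega=0$, $\alpha<\alpha_{\BO}$ and $0<D<D_-$. Let $A$ be a random matrix, independent of $x^0$, such that $\|A\|\le C$ and $AO$ has the law of $A$ for every orthogonal $O$. Suppose that the oracle also supplies $y$, with an error of norm at most $\eps\sqrt N$. Then Theorem~\ref{thm:main}(b) holds for $A$, with a smaller constant $c$.
\end{corollary}

\begin{proof}
Write $A=LH$, where $H$ has orthonormal rows and $L$ is an $M\times M$ matrix with $\|L\|\le C$. After multiplication by an independent Haar matrix, $H$ is uniformly distributed and independent of $L$. We may therefore take
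\[
A=L(GG^\top)^{-1/2}G,
\]
with a Gaussian matrix $G$ independent of $L$.

Since $\alpha<1$, with probability $1-o(1)$ the spectrum of $GG^\top$ lies in a fixed interval $[\kappa_1,\kappa_2]\subset(0,\infty)$. Put $\Gamma=I-GG^\top/\kappa_2$ and $\chi=1-\kappa_1/\kappa_2<1$. Then $\|\Gamma\|\le\chi$ and
\[
(GG^\top)^{-1/2}=\kappa_2^{-1/2}\sum_{j\ge0}\binom{2j}{j}4^{-j}\,\Gamma^j .
\]
With an $\eps'$-oracle for $G$, repeated multiplication computes $\Gamma^jl$ with error at most $((\chi+C\eps')^j-\chi^j)|l|$. For small $\eps'$, these errors sum to at most $C\eps'|l|$. The series may be truncated after $O(\log N)$ terms.

Take $\eps'=\eps/C'$ with $C'$ large. From $L$ and $Gx^0$, we can then compute $y$, or any product with $A$ or $A^\top$, to the required precision with $O(\log N)$ queries to $G$. An algorithm with $T\ge N$ queries to $A$ becomes one with at most $T^2$ queries to $G$. Theorem~\ref{thm:main}(b) for $G$ gives the claim, with $c/(2C'^2)$ in place of $c$.
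\end{proof}

\section{Summary and discussion}
\label{sec:summary}

We have determined the number of finite-precision matrix--vector products needed for compressed sensing with a Gaussian matrix. It is bounded above the Bayes-optimal algorithmic limit, and is $\exp(\Theta(N\eps^2))$ between that limit and the signal density. In this model, the gap observed in \cite{SO} between local stability and algorithmic success cannot be closed below $\alpha_{\BO}$ by designing penalties, by breaking replica symmetry or by waiting for a subexponential time. Until an algorithm finds a direction correlated with the hidden part of the instance, its run is consistent with a decoy from which nothing better than the AMP error can be obtained.

The errors in our model are worst-case errors, as for statistical queries. Independent errors with mean zero could be averaged out, so they would not give such a bound for algorithms with unlimited memory. The theorem does apply to an exact computation whose output moves by $o(\sqrt N)$ under errors of the stated size. It does not bound arbitrary algorithms in exact arithmetic. It shows that any such algorithm that passes $\alpha_{\BO}$ with polynomially many products must be sensitive to relative errors of order $\sqrt{\log N/N}$ in those products.

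Two questions remain. The constants in the upper and lower exponents of \eqref{eq:rate} do not match, and their behavior near $\alpha_{\BO}$ is unknown. In addition, spatially coupled matrices allow AMP to approach $\alpha=\rho$ \cite{Krzakala,DJM}, while Corollary~\ref{cor:rot} excludes rotationally invariant ones. It would be useful to know which matrix ensembles admit a decoy.

\end{document}
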